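# Qualified optimality conditions for state constrained voltage control of transient MEMS with moderate local dielectric contrast

Claude

*Autonomous unpublished manuscript*

Pull-in of a microelectromechanical system (MEMS) can be prevented by a pointwise bound on the deflection. For the transient model, the known optimality conditions under this bound allow the multiplier of the cost functional to vanish. We show that this cannot happen for voltage control, provided the dielectric profile is positive, varies locally by a factor of at most six, and is square integrable (in $L^6$ in three dimensions). The result holds at every local minimizer and for every deflection bound in $(0,1)$, without smallness assumptions. Under the same hypotheses, optimal voltages are Hölder continuous, the optimal value is locally Lipschitz in the bound, and the constraint can be penalized exactly. The qualified conditions extend to joint control by voltage and profile whenever the optimal profile satisfies these hypotheses. The proofs use exponentially growing variations of the voltage.

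## 1 INTRODUCTION

The deflection $y$ of a clamped, electrostatically actuated plate starting from rest is governed by

$$
\begin{cases}
y_{tt}+cy_t+dy+\rho\Delta^2y-\eta\Delta y+\dfrac{b(t)a(x)}{(1+y)^2}=0&\text{in }Q=(0,T)\times\Omega,\\
y=\partial_\nu y=0&\text{on }(0,T)\times\partial\Omega,\\
y=y_t=0&\text{in }\{0\}\times\Omega .
\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, is bounded and open, $c,d\ge0$, and $\rho,\eta>0$. The profile $a$ is the reciprocal dielectric coefficient, and $b$ represents the voltage. The plate touches the ground electrode when $y=-1$. Given $y_d\in L^2(Q)$, $\alpha>0$ and $M\in(0,1)$, we study the problem

$$
\min\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\alpha2\|u\|_{\mathcal U}^2
\quad\text{subject to (1.1) and } y\ge-M\text{ in }\overline Q. \tag{1.2}
$$

This problem was introduced in [Clason and Kaltenbacher 2012] for three choices of the control $u$:

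(i) the profile $a\in L^2(\Omega)$, with $b$ fixed;

(ii) the voltage $b\in L^2(0,T)$, with $a$ fixed;

(iii) both, with $b$ normalized to have mean value one.

As in that work, no sign condition is imposed on $b$. Its main results, Theorems 4.5 and 4.6, are optimality systems in which the cost functional carries a factor $\gamma\in\{0,1\}$. If $\gamma=0$, the system involves neither $y_d$ nor $\alpha$. The obstacle to $\gamma=1$ identified there is that the control depends on fewer variables than the constraint, so that a regular point condition is not evident.

We remove this obstacle in case (ii) for a large class of profiles. Put

$$\mathcal X=L^2(\Omega)\ \text{ if }n\le2,\qquad \mathcal X=L^6(\Omega)\ \text{ if }n=3,$$

and consider the following hypothesis.

**(H)** *$a\in\mathcal X$, and each point of $\Omega$ has a neighborhood in which $a_0\le a\le6a_0$ almost everywhere, for some $a_0>0$ depending on the point.*

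It holds for every positive continuous $a\in\mathcal X$, whatever its global variation. It also holds for arbitrarily rough mixtures of materials whose coefficients differ by a factor of at most six. We prove the following.

- In case (ii) under (H), every local minimizer satisfies the optimality system with $\gamma=1$, and the system with $\gamma=0$ has only the trivial solution. The optimal voltage is Hölder continuous (Theorem 4.2).
- In the same setting, the multipliers obey a priori bounds, the optimal value is locally Lipschitz in $M\in(0,1)$, and penalization of the maximal constraint violation is exact (Theorem 4.4).
- In case (iii), $\gamma=1$ at every local minimizer whose profile satisfies (H). This covers all local minimizers if the profile is subject to design bounds $0<a_0\le a\le6a_0$ (Theorem 4.5).

For $\gamma=1$, the local bounds in (H) are needed only near points where the constraint is active. If it is active at only finitely many times, the factor six can be replaced by any finite number. We do not treat case (i).

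Since (1.1) has no maximum principle, lowering the voltage need not raise the plate. We show that the variation $-e^{\lambda t}$ with large $\lambda$ does raise it, to first order, on the whole active set. The response to this variation is asymptotically a local average of $a$ against the resolvent kernel of $\Delta^2$. The negative part of that kernel has mass less than $1/5$, which explains the factor six.

Qualified conditions for other state constrained problems have been obtained in two main ways. The first assumes stability of the optimal value under changes of the bound, which holds for almost every bound; see [Bonnans and Casas 1995; Casas 1997]. It does not decide the question for a prescribed $M$, whereas here stability is a conclusion. The second uses inward pointing conditions; see [Rampazzo and Vinter 1999] for ordinary differential equations and [Frankowska et al. 2018] for evolution equations. In (1.1), however, a scalar control acts on the acceleration and has to serve a continuum of constraints at each time. For time-dependent controls of a parabolic equation with finitely many integral constraints, [Aronna et al. 2019] assume the qualification.

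Arguing at the last time in the support of a multiplier, and restoring feasibility along an inward direction, are familiar ideas from the finite-dimensional theory. Working on the open set of controls that admit a solution follows [Meinlschmidt et al. 2017]. The new ingredient is the verification of the constraint qualification.

Section 2 treats the state, linearized and adjoint equations for large data. Section 3 establishes the constraint qualification, and section 4 applies it to cases (ii) and (iii).

## 2 STATE EQUATION

We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, extend functions on $\Omega$ by zero, and set

$$A=\rho\Delta^2-\eta\Delta+d,\qquad L=\partial_t^2+c\partial_t+A.$$

Solutions are understood weakly in $C([0,T];H_0^2(\Omega))\cap C^1([0,T];L^2(\Omega))$. The state space $\mathcal Y$ consists of the functions in this class that belong to $H^2(0,T;H^{-2}(\Omega))$ and have zero initial values.

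For $v\in H^2_0(\Omega)$ and $\lambda>0$, let

$$|v|_\lambda=\|v\|+\lambda^{-1}\|\Delta v\|.$$

The embedding $H^2(\mathbb R^n)\hookrightarrow C^{0,1/2}(\mathbb R^n)$, scaling and Poincaré's inequality give

$$
\|v\|_\infty\le C\lambda^{n/4}|v|_\lambda,\qquad |v(x)-v(x')|\le C\|\Delta v\|\,|x-x'|^{1/2}.\tag{2.1}
$$

If $\|y_t\|+\|\Delta y\|\le B$ on $[0,T]$, then

$$
|y(t)-y(s)|_\lambda\le2B\,(|t-s|+\lambda^{-1}).\tag{2.2}
$$

Choosing $\lambda=|t-s|^{-1}$, we obtain

$$
|y(t,x)-y(s,x')|\le CB\big(|t-s|^{1-n/4}+|x-x'|^{1/2}\big).\tag{2.3}
$$

**Lemma 2.1.** *Let $F\in L^1(0,T;L^2(\Omega))$.*

*(a) The solution of $L\zeta=F$ with initial values $(\zeta^0,\zeta^1)\in H_0^2(\Omega)\times L^2(\Omega)$ satisfies, for all $\lambda\ge1$,*

$$
|\zeta(t)|_\lambda\le C\Big(\|\Delta\zeta^0\|+\|\zeta^1\|+\int_0^t(t-s+\lambda^{-1})\|F(s)\|\,ds\Big).\tag{2.4}
$$

*(b) For $V\in L^2(Q)$, the equation $Lz-Vz=F$ with zero initial values has a unique solution $z=:Z_VF$, and*

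$$
\|z_t(t)\|+\|\Delta z(t)\|\le C\int_0^t\|F(s)\|\,ds.\tag{2.5}
$$

*Moreover, $Z_V$ is bounded from $L^2(Q)$ to $\mathcal Y$. The constants are uniform for $V$ in bounded subsets of $L^2(Q)$.*

*Proof.* Unique solvability of $L\zeta=F$ is classical, as is the inequality

$$\mathcal E(t)\le\mathcal E(0)+\int_0^t\|F(s)\|\,ds,\qquad \mathcal E=\big(\|\zeta_t\|^2+\langle A\zeta,\zeta\rangle\big)^{1/2};$$

cf. [Clason and Kaltenbacher 2012, Lemma 2.1] and the energy identity in its proof. Part (a) follows from $\|\Delta\zeta\|\le\rho^{-1/2}\mathcal E$ and $\|\zeta(t)\|\le\|\zeta^0\|+\int_0^t\mathcal E\,ds$.

For (b), we have $\|V(s)z(s)\|\le C\|V(s)\|\,\|\Delta z(s)\|$. Hence the $j$th increment of the iteration $z\mapsto Z_0(F+Vz)$ is bounded in the energy norm by a multiple of $(C\int_0^T\|V\|\,ds)^j/j!$, and the iteration converges to a solution. Gronwall's lemma yields (2.5) and uniqueness. If $F\in L^2(Q)$, the equation bounds $z_{tt}$ in $L^2(0,T;H^{-2}(\Omega))$. □

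Let $\mathcal D$ be the set of $f\in L^2(Q)$ for which $Ly+f(1+y)^{-2}=0$ has a solution $y\in\mathcal Y$ with $\min y>-1$. With such a pair we always associate

$$
g=(1+y)^{-2},\qquad V=2f(1+y)^{-3}.\tag{2.6}
$$

**Lemma 2.2.** *The solution $y=S(f)$ is unique. The set $\mathcal D$ is open, and $S:\mathcal D\to\mathcal Y$ is continuously differentiable with $S'(f)\tilde f=-Z_V(g\tilde f)$. For $R>0$ and $M\in(0,1)$, the set*

$$\{f\in\mathcal D:\ \|f\|_{L^2(Q)}\le R,\ S(f)\ge-M\}$$

*is closed in $L^2(Q)$, and $S$ is bounded and Lipschitz continuous on it.*

*Proof.* Boundedness on this set follows from $y=-Z_0(fg)$. Two solutions satisfy

$$y_1-y_2=-Z_W\big((f_1-f_2)g_2\big),\qquad W=f_1(2+y_1+y_2)g_1g_2 .$$

This gives uniqueness and the Lipschitz estimate. The states belonging to a convergent sequence in the set therefore converge in $\mathcal Y$, and hence uniformly. Passing to the limit in the equation proves closedness.

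The map $G(y,f)=y+Z_0(f(1+y)^{-2})$ is continuously differentiable from $\{y\in C(\overline Q):\min y>-1\}\times L^2(Q)$ to $C(\overline Q)$. Its zeros are the pairs $(S(f),f)$. The derivative $G_yz=z-Z_0(Vz)$ has the bounded inverse $w\mapsto w+Z_V(Vw)$. By the implicit function theorem, $\mathcal D$ is open and $S$ is continuously differentiable into $C(\overline Q)$. The identity $S(f)=-Z_0(f(1+S(f))^{-2})$ gives the same into $\mathcal Y$, together with the formula for $S'$. □

For a measure $\sigma\in\mathcal M(\overline Q)$, the adjoint equation

$$p_{tt}-cp_t+Ap-Vp=\sigma$$

with homogeneous boundary and terminal conditions is understood by transposition:

$$
\int_QpF\,dx\,dt=\langle\sigma,Z_VF\rangle\qquad\text{for all }F\in L^1(0,T;L^2(\Omega)).\tag{2.7}
$$

**Lemma 2.3.** *For $V\in L^2(Q)$, equation (2.7) has a unique solution $p\in L^\infty(0,T;L^2(\Omega))$. It belongs to $\mathcal P:=C^{0,1-n/4}([0,T];L^2(\Omega))$ and satisfies $p(T)=0$.*

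*Proof.* By (2.5), the right hand side of (2.7) is a bounded functional of $F$. This gives existence and uniqueness. Since $Z_VF=Z_0F+Z_V(VZ_0F)$, we also have

$$\int_QpF\,dx\,dt=\langle\sigma+Vp,Z_0F\rangle,\qquad\text{where } Vp\in L^1(Q).$$

For $\phi\in L^2(\Omega)$, let $\zeta_\phi$ solve $L\zeta_\phi=0$ with initial values $(0,\phi)$, and extend it by zero to negative times. Duhamel's formula shows that a representative of $p$ is given by

$$(p(s),\phi)_{L^2(\Omega)}=\langle\sigma+Vp,\zeta_\phi(\cdot-s)\rangle .$$

This vanishes for $s=T$. By (2.3),

$$\|\zeta_\phi(\cdot-s)-\zeta_\phi(\cdot-s')\|_{C(\overline Q)}\le C|s-s'|^{1-n/4}\|\phi\|,$$

which proves $p\in\mathcal P$. □

## 3 CONSTRAINT QUALIFICATION

### 3.1 Local averages of the profile

Let $k$ be the function on $\mathbb R^n$ with Fourier transform $(1+|\xi|^4)^{-1}$, and put $k_\ell=\ell^{-n}k(\cdot/\ell)$. Then

$$
(1+\ell^4\Delta^2)k_\ell=\delta_0,\qquad\int_{\mathbb R^n}k_\ell\,dx=1.\tag{3.1}
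$$

The kernel $k$ is even and belongs to $H^2(\mathbb R^n)$. Away from the origin it is smooth, and all its derivatives decay faster than any power. Consequently the averages $k_\ell*a$ are *local*: if two functions in $L^2(\mathbb R^n)+L^\infty(\mathbb R^n)$ agree near a compact set, the difference of their averages tends to zero uniformly on that set as $\ell\to0$.

**Definition 3.1.** A function $a\in L^2(\Omega)$ is *$k$-positive* at $x_0\in\Omega$ if it is essentially bounded near $x_0$ and

$$\liminf_{x\to x_0,\ \ell\to0}(k_\ell*a)(x)>0 .$$

**Lemma 3.2.** *Let $a\in L^2(\Omega)$ and $0<a_0\le a_1<\infty$.*

*(a) If $a_0\le a\le6a_0$ almost everywhere near $x_0$, then $a$ is $k$-positive at $x_0$.*

*(b) Let $a_0\le a\le a_1$ almost everywhere near a compact set $E\subset\Omega$, and let $\nu\ne0$ be a finite nonnegative measure on $E$. Then $\int_Ek_\ell*a\,d\nu$ does not tend to zero as $\ell\to0$.*

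*Proof.* By locality, we may assume in both parts that the bounds hold on all of $\mathbb R^n$.

(a) Let first $n=3$ and $s=|x|/\sqrt2$. Taking the imaginary part of the fundamental solution of $-\Delta-i$ gives

$$k(x)=\frac{e^{-s}\sin s}{4\pi|x|},\qquad\int_{|x'|>\sqrt2s}k\,dx'=e^{-s}(s\sin s+s\cos s+\cos s).$$

The sign of $k$ changes at $s=j\pi$, $j\ge1$. Its negative part therefore has mass

$$\sum_{j\ge1}(1+j\pi)e^{-j\pi}=\frac{e^{-\pi}}{1-e^{-\pi}}+\frac{\pi e^{-\pi}}{(1-e^{-\pi})^2}=0.1934\ldots<\frac15 .$$

The kernels for $n<3$ arise by integrating out $3-n$ variables, which cannot increase this mass. Thus $N:=\int k^-\,dx<1/5$ for all $n\le3$, and

$$k_\ell*a\ge a_0(1+N)-6a_0N=a_0(1-5N)>0 .$$

(b) We use the identity

$$\frac1{1+\omega}=\frac2\pi\int_0^\infty\frac{s^2}{s^2+\omega^2}\,\frac{ds}{1+s^2},\qquad\omega\ge0,$$

a scalar case of the resolvent formula for fractional powers in [Kato 1960]. With $\omega=\ell^2|\xi|^2$, it shows that

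$$\frac2\pi\int_0^\infty k_{\ell/\sqrt s}\,\frac{ds}{1+s^2}$$

is the kernel of $(1-\ell^2\Delta)^{-1}$; the integral converges in $L^1(\mathbb R^n)$. That kernel is nonnegative and has integral one. The bounded function $\Phi(\ell)=\int_Ek_\ell*a\,d\nu$ therefore satisfies

$$\frac2\pi\int_0^\infty\Phi(\ell/\sqrt s)\,\frac{ds}{1+s^2}\ge a_0\nu(E)>0\qquad\text{for all }\ell>0 .$$

By dominated convergence, this excludes $\Phi(\ell)\to0$. □

Thus (H) implies $k$-positivity throughout $\Omega$. The latter condition is weaker, but it does not follow from positivity alone. For $n=1$ and $r\ge0$, one has $\int_r^\infty k\,dx=\frac12e^{-r/\sqrt2}\cos(r/\sqrt2)$, with minimum $-e^{-3\pi/4}/\sqrt8$. Hence a profile taking values $0<a_0<a_1$ on the two sides of a hyperplane is $k$-positive on that hyperplane exactly when $a_1/a_0<1+\sqrt8\,e^{3\pi/4}\approx30.8$.

### 3.2 Exponential variations of the voltage

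Let $f=ab\in\mathcal D$ and $y=S(ab)$. By Lemma 2.2, the first order response to the voltage variation $-e^{\lambda t}$ is

$$z_\lambda=Z_V(e^{\lambda t}ag).$$

**Proposition 3.3.** *Let $a\in\mathcal X$ be essentially bounded near a compact set $E\subset\Omega$. Let $R>0$, $M\in(0,1)$ and $\delta\in(0,T]$, and put $\ell=\rho^{1/4}\lambda^{-1/2}$. Then*

$$
\|z_\lambda(t)\|_\infty\le Ce^{\lambda t}\qquad\text{for }t\in[0,T],\ \lambda\ge1,\tag{3.2}
$$

*and*

$$
\lim_{\lambda\to\infty}\ \sup_{(t,x)\in[\delta,T]\times E}\big|\lambda^2e^{-\lambda t}z_\lambda(t,x)-g(t,x)\,(k_\ell*a)(x)\big|=0 .\tag{3.3}
$$

*Both statements are uniform over all $b$ with $\|b\|_{L^2(0,T)}\le R$, $ab\in\mathcal D$ and $S(ab)\ge-M$.*

*Proof.* Constants below are independent of $b$, of $\lambda\ge1$, and of the point $(t_0,x_0)\in[\delta,T]\times E$ at which we estimate. The states are bounded in $\mathcal Y$ by Lemma 2.2, and $g$ is a bounded Lipschitz function of $y\ge-M$.

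*Step 1: preliminary bounds.* From (2.5) we get $\|\partial_tz_\lambda(t)\|+\|\Delta z_\lambda(t)\|\le C\lambda^{-1}e^{\lambda t}$. Integration in time yields

$$
|z_\lambda(t)|_\lambda\le C\lambda^{-2}e^{\lambda t},\tag{3.4}
$$

and (3.2) follows from (2.1).

Next define

$$N_\lambda=\inf_{s>0}\big(s+\lambda^{n/4}\|a\mathbf 1_{\{|a|>s\}}\|\big).$$

Splitting $a$ at height $s$ and using (2.1), we find

$$
\|av\|\le CN_\lambda|v|_\lambda\qquad\text{for }v\in H_0^2(\Omega).\tag{3.5}
$$

For $\varepsilon>0$, the choice $s=\varepsilon\lambda^{1-n/4}$ gives

$$\lambda^{n/4-1}N_\lambda\le\varepsilon+\lambda^{n/2-1}\|a\mathbf 1_{\{|a|>s\}}\|.$$

If $n\le2$, the last term tends to zero as $\lambda\to\infty$. If $n=3$, it is at most $\varepsilon^{-2}\|a\mathbf 1_{\{|a|>s\}}\|_{L^6}^3$, which also tends to zero. Hence

$$
\lambda^{n/4-1}N_\lambda\to0 .\tag{3.6}
$$

*Step 2: freezing time.* Let $w\in H^2_0(\Omega)$ solve

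$$
(\lambda^2+c\lambda+A)w=a\,g(t_0).\tag{3.7}
$$

Testing with $w$ gives

$$
\lambda^2\|w\|+\lambda\|\Delta w\|\le C.\tag{3.8}
$$

The difference $\zeta=z_\lambda-e^{\lambda t}w$ has initial values $(-w,-\lambda w)$ and satisfies

$$L\zeta=F:=e^{\lambda t}a\,(g(t)-g(t_0))+Vz_\lambda .$$

Since $|V|\le C|b||a|$, the estimates (2.2), (3.4) and (3.5) imply

$$\|F(s)\|\le CN_\lambda e^{\lambda s}\big(t_0-s+\lambda^{-1}+\lambda^{-2}|b(s)|\big)\qquad\text{for } s\le t_0 .$$

We insert this into (2.4) and use $\|b\|_{L^1(0,T)}\le C$ together with

$$\int_0^\infty e^{-\lambda\tau}(\tau+\lambda^{-1})^2\,d\tau=5\lambda^{-3},\qquad \sup_{\tau\ge0}e^{-\lambda\tau}(\tau+\lambda^{-1})=\lambda^{-1}.$$

The result is $|\zeta(t_0)|_\lambda\le C\lambda^{-1}+CN_\lambda\lambda^{-3}e^{\lambda t_0}$. By (2.1),

$$
\|\lambda^2e^{-\lambda t_0}z_\lambda(t_0)-\lambda^2w\|_\infty\le C\big(\lambda^{1+n/4}e^{-\lambda\delta}+\lambda^{n/4-1}N_\lambda\big).\tag{3.9}
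$$

*Step 3: removing the boundary.* Choose $r>0$ such that the closed $r$-neighborhood of $E$ lies in $\Omega$ and $a$ is essentially bounded there. Take $\chi\in C_c^\infty(B_r(0))$ with $\chi=1$ on $B_{r/2}(0)$, and set

$$\psi=(\chi k_\ell)(\cdot-x_0)\in H_0^2(\Omega).$$

Then $\|\psi\|\le C\lambda^{n/4}$. Since $\ell^4=\rho\lambda^{-2}$, equation (3.1) gives

$$(\lambda^2+\rho\Delta^2)\psi=\lambda^2\delta_{x_0}+\theta .$$

Here $\theta$ collects the terms containing derivatives of $\chi$. It is supported in $r/2\le|x-x_0|\le r$, so $\|\theta\|\le C$ by the decay of $k$ and its derivatives. Testing (3.7) with $\psi$ yields

$$\int_\Omega a\,g(t_0)\psi\,dx=\lambda^2w(x_0)+\int_\Omega\theta w\,dx+\int_\Omega\big((c\lambda+d)w-\eta\Delta w\big)\psi\,dx .$$

In view of (3.8),

$$
\Big|\lambda^2w(x_0)-\int_\Omega a\,g(t_0)\psi\,dx\Big|\le C\lambda^{n/4-1}.\tag{3.10}
$$

*Step 4: freezing space.* By (2.3) and the local bound on $a$,

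$$
\begin{aligned}
\Big|\int_\Omega a\,g(t_0)\psi\,dx-g(t_0,x_0)(k_\ell*a)(x_0)\Big|
&\le C\int_{\mathbb R^n}|k_\ell(x)|\,|x|^{1/2}dx+C\|(1-\chi)k_\ell\|_{L^2(\mathbb R^n)}\\
&\le C\ell^{1/2}.
\end{aligned}\tag{3.11}
$$

Adding (3.9), (3.10) and (3.11), and using (3.6), proves (3.3). □

For a state $y=S(ab)\ge-M$, define the active set and its time slices by

$$K=\{(t,x)\in\overline Q:y(t,x)=-M\},\qquad K_t=\{x:(t,x)\in K\}.$$

Since $M>0$, the set $K$ is a compact subset of $(0,T]\times\Omega$. The following condition is all that is needed for $\gamma=1$.

**(Q)** *$a\in\mathcal X$, and for each $t$ with $K_t\neq\emptyset$, one of the functions $\tilde a\in\{a,-a\}$ has at least one of these properties:*

- *(Q1) $\tilde a$ is $k$-positive at every point of $K_t$;*
- *(Q2) $\tilde a$ lies between two positive constants almost everywhere near $K_t$, and $K_s=\emptyset$ for all $s<t$ sufficiently close to $t$.*

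By Lemma 3.2(a), hypothesis (H) implies (Q) at every feasible point.

**Proposition 3.4.** *Assume (Q). If $\mu$ is a finite nonnegative measure on $K$ such that*

$$\int_KZ_V(agh)\,d\mu=0\qquad\text{for all }h\in L^2(0,T),$$

*then $\mu=0$.*

*Proof.* Suppose that $\mu\ne0$, and let $t_1>0$ be the largest time occurring in its support. Replacing $(a,b)$ by $(-a,-b)$ if necessary, we may assume that $\tilde a=a$ at $t_1$. By hypothesis, $\int_Kz_\lambda\,d\mu=0$ for all $\lambda$.

Suppose first that (Q1) holds at $t_1$. By compactness, there are $\kappa>0$ and a compact neighborhood $E\subset\Omega$ of $K_{t_1}$ such that $a$ is essentially bounded near $E$ and

$$g\cdot(k_\ell*a)\ge2\kappa\quad\text{on }[0,T]\times E\quad\text{for all small }\ell .$$

Since $K$ is compact, there is $\tau\in(0,t_1/2)$ with $K_t\subset E$ for $t\in[t_1-2\tau,t_1]$. For large $\lambda$, (3.3) gives $z_\lambda\ge\kappa\lambda^{-2}e^{\lambda t}$ on this part of $K$. Using (3.2) at earlier times, we obtain

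$$0=\int_Kz_\lambda\,d\mu\ge\kappa\lambda^{-2}e^{\lambda(t_1-\tau)}\mu(\{t>t_1-\tau\})-Ce^{\lambda(t_1-2\tau)}\mu(K).$$

The choice of $t_1$ ensures $\mu(\{t>t_1-\tau\})>0$. The right hand side is thus positive for large $\lambda$, a contradiction.

Suppose now that (Q2) holds at $t_1$. Then the restriction $\mu_1$ of $\mu$ to $\{t_1\}\times K_{t_1}$ is nonzero, and $\mu-\mu_1$ is supported in $\{t\le t_1-\tau\}$ for some $\tau>0$. Multiply $\int_Kz_\lambda\,d\mu=0$ by $\lambda^2e^{-\lambda t_1}$. By (3.2) and (3.3),

$$\int(k_\ell*a)\,g\,d\mu_1\to0\qquad\text{as }\ell\to0.$$

This contradicts Lemma 3.2(b) with $\nu=g\mu_1$. □

## 4 STATE CONSTRAINED OPTIMAL CONTROL

We use an elementary observation twice. Let $y_s=y+sz+o(s)$ in $C(\overline Q)$, let $y\ge-M$, and let $\kappa>0$. Then

$$
z\ge2\kappa\text{ on }\{y=-M\}\quad\Longrightarrow\quad y_s\ge-M+\kappa s\ \text{ for all small }s>0.\tag{4.1}
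$$

Indeed, $z>3\kappa/2$ on a neighborhood of $\{y=-M\}$, and $y+M$ has a positive lower bound outside it.

Up to an additive constant in the cost, cases (ii) and (iii) both have the form

$$
\begin{cases}
\min\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\alpha2\big(\|a\|^2+\|b\|^2_{L^2(0,T)}\big)\\
\text{over }(a,b,y)\in\mathcal A\times\mathcal B\times\mathcal Y\text{ satisfying (1.1) and }y\ge-M,
\end{cases}\tag{4.2}
$$

with convex sets $\mathcal A\subset L^2(\Omega)$ and $\mathcal B\subset L^2(0,T)$. Local minimality refers to the norm of $L^2(\Omega)\times L^2(0,T)\times\mathcal Y$.

The next lemma is the unqualified multiplier rule. It corresponds to [Clason and Kaltenbacher 2012, Theorems 4.5 and 4.6]. We include the standard separation proof because our sign conventions differ and we allow constraints on $a$.

**Lemma 4.1.** *Let $(a,b,y)$ be a local minimizer of (4.2). There are $\gamma\in\{0,1\}$ and a finite measure $\mu\ge0$ on $K$, not both zero, with the following property. If $p$ solves (2.7) with $\sigma=\gamma(y-y_d)-\mu$, and $q=\int_\Omega agp\,dx$, then*

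$$
\begin{aligned}
(\gamma\alpha b-q,\ \tilde b-b)_{L^2(0,T)}&\ge0&&\text{for all }\tilde b\in\mathcal B,\\
\Big(\gamma\alpha a-\int_0^Tbgp\,dt,\ \tilde a-a\Big)_{L^2(\Omega)}&\ge0&&\text{for all }\tilde a\in\mathcal A .
\end{aligned}\tag{4.3}
$$

*Moreover, $q\in C^{0,1-n/4}([0,T])$ and $q(T)=0$.*

*Proof.* By Lemma 2.2, the state $Y$ and the reduced cost $j$ are differentiable functions of the control pair near $(a,b)$, and this pair locally minimizes the reduced problem. If $K$ is empty, take $\gamma=1$ and $\mu=0$.

Otherwise, (4.1) shows that no $h\in\mathcal A\times\mathcal B-(a,b)$ satisfies both $j'h<0$ and $Y'h>0$ on $K$. The convex set of pairs $(j'h,-Y'h|_K)$ is therefore disjoint from the open cone of strictly negative elements of $\mathbb R\times C(K)$. Separation gives $\gamma\ge0$ and $\mu\ge0$, not both zero, such that

$$\gamma j'h-\langle\mu,Y'h\rangle\ge0\qquad\text{for all such }h.$$

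After rescaling, $\gamma\in\{0,1\}$. The formula for $S'$ and (2.7) turn this inequality into (4.3). The properties of $q$ follow from Lemma 2.3 and (2.3). □

### 4.1 Control by voltage

Fix $a$, and let $(\mathrm P_M)$ denote (1.2) with $u=b\in L^2(0,T)$. This problem has a global minimizer by [Clason and Kaltenbacher 2012, Theorem 4.1].

**Theorem 4.2.** *Let $M\in(0,1)$, and let $(u^*,y^*)$ be a local minimizer of $(\mathrm P_M)$. Assume (H), or more generally that (Q) holds at $(u^*,y^*)$. Then there are $p^*\in\mathcal P$ and $\mu^*\in\mathcal M(\overline Q)$ such that*

$$
\begin{cases}
p^*_{tt}-cp^*_t+Ap^*-\dfrac{2au^*}{(1+y^*)^3}\,p^*=y^*-y_d-\mu^*,\\[2mm]
\alpha u^*=\displaystyle\int_\Omega\frac{a\,p^*}{(1+y^*)^2}\,dx,\\[2mm]
\mu^*\ge0,\qquad\operatorname{supp}\mu^*\subset\{y^*=-M\},
\end{cases}\tag{4.4}
$$

*where the first line is understood as in (2.7). The system obtained by deleting $y^*-y_d$ and $\alpha u^*$ has only the solution $(p^*,\mu^*)=(0,0)$. Furthermore, $u^*\in C^{0,1-n/4}([0,T])$ and $u^*(T)=0$.*

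*Proof.* Let $(p,\mu)$ solve the system with these two terms deleted. Then $q=\int_\Omega agp\,dx=0$, and (2.7) gives

$$\int_KZ_V(agh)\,d\mu=-\int_0^Thq\,dt=0\qquad\text{for all }h\in L^2(0,T).$$

Proposition 3.4 yields $\mu=0$, and hence $p=0$.

Now apply Lemma 4.1 with $\mathcal A=\{a\}$ and $\mathcal B=L^2(0,T)$. Its first inequality becomes $\gamma\alpha u^*=q$. We have just excluded $\gamma=0$, so (4.4) holds. The remaining assertions follow from $u^*=q/\alpha$. □

If the profile is $k$-positive everywhere, a single variation serves a whole bounded set of controls. For $u$ with $au\in\mathcal D$, write

$$Y(u)=S(au),\qquad m(u)=\max_{\overline Q}(-Y(u)),\qquad j(u)=\tfrac12\|Y(u)-y_d\|^2_{L^2(Q)}+\tfrac\alpha2\|u\|^2_{L^2(0,T)} .$$

**Lemma 4.3.** *Let $a\in\mathcal X$ be $k$-positive at every point of $\Omega$, and let $R>0$ and $0<M_0\le M_2<1$. There are $\lambda,\kappa>0$ such that $h(t)=-e^{\lambda t}$ satisfies*

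$$Y'(u)h\ge2\kappa\quad\text{on }\{Y(u)\le-M_0\}$$

*whenever $au\in\mathcal D$, $\|u\|_{L^2(0,T)}\le R$ and $m(u)\le M_2$.*

*Proof.* The states in question are bounded in $\mathcal Y$ and vanish at $t=0$ and on $\partial\Omega$. By (2.3), all the sets $\{Y(u)\le-M_0\}$ lie in one cylinder $[\delta,T]\times E$ with $\delta>0$ and $E\subset\Omega$ compact. The functions $g$ have a common positive lower bound. By compactness, $a$ is essentially bounded near $E$, and $k_\ell*a$ has a positive lower bound on $E$ for all small $\ell$. Since $Y'(u)h=z_\lambda$, it suffices to fix a large $\lambda$ in (3.3). □

Let $\operatorname{val}(M)$ be the optimal value of $(\mathrm P_M)$. The link between stability of the value and exact penalization is classical; see [Burke 1991]. Here Lemma 4.3 provides both.

**Theorem 4.4.** *Assume (H), or more generally that $a\in\mathcal X$ is $k$-positive at every point of $\Omega$. Let $0<M_0\le M_1<1$.*

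*(a) For each $R>0$ there is a constant $C$ such that $\mu^*(\overline Q)\le C$ whenever $M\in[M_0,M_1]$ and (4.4) holds at a feasible pair with $\|u^*\|_{L^2(0,T)}\le R$.*

*(b) There is $\Lambda_0>0$ such that*

$$
\operatorname{val}(M)\le j(u)+\Lambda_0\,(m(u)-M)^+\tag{4.5}
$$

*for all $M\in[M_0,M_1]$ and all $u$ with $au\in\mathcal D$.*

*(c) The function $\operatorname{val}$ is Lipschitz continuous on $[M_0,M_1]$. For $M$ in this interval and $\Lambda>\Lambda_0$, the global minimizers of $j+\Lambda(m-M)^+$ on $\{u:au\in\mathcal D\}$ are exactly the globally optimal controls of $(\mathrm P_M)$.*

*Proof.* (a) Take $h$ and $\kappa$ from Lemma 4.3 with $M_2=M_1$. By (4.4) and (2.7),

$$2\kappa\,\mu^*(\overline Q)\le\langle\mu^*,Y'(u^*)h\rangle=j'(u^*)h.$$

The right hand side is uniformly bounded by Lemmas 2.1 and 2.2.

(b) Put $R_0=\alpha^{-1/2}\|y_d\|_{L^2(Q)}$. Apply Lemma 4.3 with $R=R_0+1$ and $M_2=(1+M_1)/2$, and set

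$$\varepsilon_0=\min\{M_2-M_1,\ \kappa/\|h\|_{L^2(0,T)}\},\qquad\varepsilon=m(u)-M .$$

The zero control is feasible, so $\operatorname{val}(M)\le j(0)$. Thus (4.5) is immediate if $\varepsilon\le0$ or $j(u)\ge j(0)$. It also holds for $\varepsilon>\varepsilon_0$ once $\Lambda_0\ge j(0)/\varepsilon_0$.

In the remaining case, $\|u\|_{L^2(0,T)}\le R_0$ and $0<\varepsilon\le\varepsilon_0$, so that $m(u)\le M_2$. Let $s_1=\varepsilon/\kappa$ and $u_s=u+sh$. Then $\|u_s\|_{L^2(0,T)}\le R$ for $s\in[0,s_1]$. The set

$$I=\{s\in[0,s_1]:\ au_s\in\mathcal D,\ m(u_s)\le m(u)-\kappa s\}$$

contains $0$ and is closed by Lemma 2.2.

Suppose that $\bar s=\max I<s_1$. If the inequality defining $I$ is strict at $\bar s$, it persists slightly beyond $\bar s$, because $\mathcal D$ is open and $m$ is continuous. If equality holds, then $m(u_{\bar s})>M\ge M_0$. Lemma 4.3 and (4.1), applied at the level $m(u_{\bar s})$, then give $m(u_{\bar s+s})\le m(u_{\bar s})-\kappa s$ for small $s>0$. Both cases contradict the maximality of $\bar s$.

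Hence $s_1\in I$, and $u_{s_1}$ is feasible for $(\mathrm P_M)$. The Lipschitz estimate of Lemma 2.2 gives

$$\operatorname{val}(M)\le j(u_{s_1})\le j(u)+C\varepsilon/\kappa ,$$

which proves (4.5).

(c) For $M_0\le M<M'\le M_1$, take the infimum in (4.5) over the controls feasible for $(\mathrm P_{M'})$. This gives

$$0\le\operatorname{val}(M)-\operatorname{val}(M')\le\Lambda_0(M'-M).$$

Finally, (4.5) implies

$$j+\Lambda(m-M)^+\ge\operatorname{val}(M)+(\Lambda-\Lambda_0)(m-M)^+.$$

The left hand side equals $j$ on feasible controls. Its infimum is therefore $\operatorname{val}(M)$, and it is attained exactly at the feasible controls with $j=\operatorname{val}(M)$. □

### 4.2 Control by dielectric properties and voltage

Let $L^2_\diamond(0,T)$ be the space of functions in $L^2(0,T)$ with mean value zero, and let $\mathcal A\subset L^2(\Omega)$ be nonempty, closed and convex. Denote by $(\mathrm P^2_M)$ the problem (1.2) with

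$$a=v\in\mathcal A,\qquad b=1+\varphi,\quad\varphi\in L^2_\diamond(0,T),\qquad\|u\|_{\mathcal U}^2=\|v\|^2+\|\varphi\|^2_{L^2(0,T)}.$$

For $\mathcal A=L^2(\Omega)$, this is the problem of [Clason and Kaltenbacher 2012, section 4.2]. Since $\|\varphi\|^2_{L^2(0,T)}=\|b\|^2_{L^2(0,T)}-T$, it is of the form (4.2). The exponential variations do not have mean value zero, but the terminal condition on the adjoint state compensates for this.

**Theorem 4.5.** *Let $M\in(0,1)$, and let $(v^*,\varphi^*,y^*)$ be a local minimizer of $(\mathrm P^2_M)$ at which (Q) holds with $a=v^*$. Then there are $p^*\in\mathcal P$ and $\mu^*\in\mathcal M(\overline Q)$ such that*

$$
\begin{cases}
p^*_{tt}-cp^*_t+Ap^*-\dfrac{2v^*(1+\varphi^*)}{(1+y^*)^3}\,p^*=y^*-y_d-\mu^*,\\[2mm]
v^*=\Pi_{\mathcal A}\Big(\dfrac1\alpha\displaystyle\int_0^T\frac{(1+\varphi^*)\,p^*}{(1+y^*)^2}\,dt\Big),\\[2mm]
\alpha\varphi^*=q^*-\dfrac1T\displaystyle\int_0^Tq^*\,dt,\qquad q^*=\int_\Omega\frac{v^*p^*}{(1+y^*)^2}\,dx,\\[2mm]
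\mu^*\ge0,\qquad\operatorname{supp}\mu^*\subset\{y^*=-M\},
\end{cases}\tag{4.6}
$$

*where $\Pi_{\mathcal A}$ is the $L^2(\Omega)$ projection onto $\mathcal A$. In particular, $\varphi^*\in C^{0,1-n/4}([0,T])$.*

*Condition (Q) holds whenever $v^*$ satisfies (H). If $\mathcal A\subset\{v:a_0\le v\le a_1\}$ with $0<a_0\le a_1<\infty$, it holds*

- *at every local minimizer, if $a_1\le6a_0$;*
- *at every local minimizer with finitely many active times, for any ratio $a_1/a_0$.*

*Proof.* Apply Lemma 4.1 with $\mathcal B=1+L^2_\diamond(0,T)$. The first inequality in (4.3) says that $\gamma\alpha(1+\varphi^*)-q$ is constant.

If $\gamma=0$, then $q$ is constant. As $q$ is continuous and $q(T)=0$, it vanishes identically. By (2.7), the measure $\mu$ then satisfies the hypothesis of Proposition 3.4. Hence $\mu=0$, contradicting Lemma 4.1.

Thus $\gamma=1$. Taking mean values determines the constant and gives the third line of (4.6), and with it the regularity of $\varphi^*$. The second inequality in (4.3) is the projection formula. The statements about (Q) follow from Lemma 3.2(a) and from (Q2). □

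## 5 CONCLUSIONS

Under (H), a purely time-dependent voltage suffices to qualify a pointwise constraint in space and time for the transient MEMS model, for every deflection bound in $(0,1)$. The degenerate alternative in the optimality system of Clason and Kaltenbacher then disappears, and regularity of optimal voltages, stability of the value and exact penalization follow.

The method does not cover control by the profile alone or a lower bound on the voltage. It also leaves open profiles that violate (Q), such as those vanishing near an active point. In particular, for joint control without design bounds, (Q) remains a hypothesis on the optimal profile. We do not know whether minimizers without qualified multipliers occur in these situations.
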